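# HintBoost: Self-Play from Weak Hints without Collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

Hint-based self-play trains a language model to prefer its hint-assisted responses to its unassisted ones. Nobody checks these labels, and nobody tells the model when the hints have stopped helping. We show that such a loop can nevertheless be boosted. Suppose that an assisted response beats a fresh unassisted one with probability at least $(1+\gamma)/2$ whenever the Generator is more than $\varepsilon$ from optimal, and that hints are adversarial at all other times. We introduce **HintBoost**, which sees no rewards or verified labels and knows neither $\gamma$ nor $\varepsilon$. For $d$-dimensional Bradley–Terry rewards, only $\widetilde O(d/\gamma^2)$ of its iterates in an infinite run miss the level $\varepsilon$ by a fixed margin. If hints shift the Generator by at most $\delta\ge\gamma$ in KL divergence, the bound improves to $\widetilde O(d\delta/\gamma^2)$, and we prove a matching lower bound. Boosting depends on the hint not seeing the response it must beat: revisions of that response with error rate $\eta$ can mislead every learner for $\exp(\Omega(\eta d))$ rounds. This exponent is also tight up to a logarithm. The guarantees concern the number of rounds, not computation.

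## 1 Introduction

Self-play is hardest to justify on open-ended tasks, where no program can grade a response. G-Zero, introduced by Huang et al. [1], replaces the grader with hints. A Proposer writes a query and a hint, a Generator answers with and without the hint, and DPO [2] treats the assisted answer as the better one. The Proposer is rewarded by Hint-$\delta$, the drop in log-likelihood that the hint causes on the unassisted answer.

The analysis in [1] shows that some iterate of an idealized loop is good after $\widetilde O(d^2/\varepsilon^2)$ pairs. It leaves two difficulties. First, it requires coverage of the target prompts, and its error includes a noise term for wrong pseudo-labels that need not shrink with more data. Second, it does not say which iterate is good, and there is no verifier to ask. This matters in practice. The authors report a collapse in the third round, attribute it partly to hints that score highly without helping, and leave a stable multi-round method open. We therefore ask: *Can hints that are barely better than chance, and that turn harmful without warning, produce a strong Generator that stays strong?*

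We prove that they can, given a class of reward models that contains the truth. The result is an analogue of boosting [3] in which no example is ever labeled. It rests on a feature of G-Zero that is easy to overlook: the hint is written without seeing the unassisted response. The Generator can therefore randomize so that no response beats it on average over its current candidate rewards. A hint that beats it under the true reward must then move weight toward the truth. To withstand harmful hints, each candidate votes and learns only when it regards the current Generator as poor.

Our contributions are:

- **A Boosting Theorem without a Verifier.** HintBoost has $\widetilde O(d/\gamma^2)$ bad iterates over all time. It needs no coverage assumption, has no error floor from label noise, and depends only logarithmically on the reward scale. The theorem covers any countable class of preference models, transitive or not (Theorem 1 and Corollary 2).
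- **The Optimal Dependence on Hint-$\delta$.** At edge $\gamma$ and KL shift $\delta$, the minimax number of bad rounds in high dimension is $\widetilde\Theta(d\delta/\gamma^2)$. At a fixed edge, a larger shift is a cost (Theorem 3).
- **An Exponential Separation between Hints and Revisions.** If the Proposer sees the draft it must beat, boosting fails. The number of rounds needed at error rate $\eta$ is $\exp(\widetilde\Theta(\eta d))$, up to polynomial factors (Theorem 4).

## 2 Preliminaries: Preference Models

**Models.** Let $\mathcal Q$ and $\mathcal A$ be finite sets of prompts and responses. No bound depends on their sizes. A policy $\pi$ assigns a distribution $\pi(\cdot\mid q)$ on $\mathcal A$ to each prompt. A *model* $f$ consists of:

- a margin $S_f(q,a,b)=-S_f(q,b,a)\in[-1,1]$, where $(1+S_f(q,a,b))/2$ is the probability that $a$ is preferred to $b$;
- a continuous suboptimality function $\Delta_f(\pi)\ge0$.

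We extend $S_f(q,\cdot,\cdot)$ bilinearly to distributions. A policy used as an argument is evaluated at $q$.

**Linear Bradley–Terry rewards.** Our main example is the reward model of [1]. Features satisfy $\|\phi(q,a)\|_2\le1/2$, and $R_\theta(q,a)=\theta^\top\phi(q,a)$ with $\theta\in\mathbb R^d$ and $\|\theta\|_2\le B$. Let $\sigma$ be the logistic function and $Q$ the target prompt distribution. Then

$$
S_\theta(q,a,b)=2\sigma\big(R_\theta(q,a)-R_\theta(q,b)\big)-1,
$$

$$
\Delta_\theta(\pi)=\mathbb E_{q\sim Q}\Big[\max_aR_\theta(q,a)-\mathbb E_{a\sim\pi(\cdot\mid q)}R_\theta(q,a)\Big]\in[0,B].
$$

The Generator knows $\phi$, $B$ and $Q$. It does not know the true parameter $\theta^\star$. We write $\Delta^\star=\Delta_{\theta^\star}$ and $R^\star=R_{\theta^\star}$.

## 3 The HintBoost Framework

### 3.1 The Learning Signal: Weak Hints

In round $t$, the Generator publishes a policy $\pi_t$. The Proposer knows the truth, the history and $\pi_t$. It draws a pair $(q_t,p_t)$ from any law it likes, where $q_t$ is a prompt and $p_t$ is the distribution of the assisted response. In G-Zero, $p_t=\pi_t(\cdot\mid q_t,h_t)$ for a hint $h_t$. The Generator observes only $(q_t,p_t)$.

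Let $\mathbb E_t$ condition on everything before this draw. The *edge* and the *shift* of the round are

$$
\gamma_t(f)=\mathbb E_t\,S_f(q_t,p_t,\pi_t),
\qquad
\delta_t=\min\big\{1,\ \mathbb E_t\,\mathrm{KL}\big(\pi_t(\cdot\mid q_t)\,\|\,p_t\big)\big\}.
$$

Thus the assisted response beats a fresh unassisted one with probability $(1+\gamma_t(f))/2$. The KL term is the mean of Hint-$\delta$ when it is summed, rather than averaged, over tokens.

**Definition (Weak hints).** Round $t$ is *$(\gamma,\varepsilon,\delta)$-weak* for $f$ if

$$
\Delta_f(\pi_t)>\varepsilon\quad\Longrightarrow\quad\gamma_t(f)\ge\gamma\ \text{ and }\ \delta_t\le\delta .
$$

We call $\varepsilon$ the *ceiling* of the hints. While the Generator meets the ceiling, the Proposer is unrestricted. The edge is averaged over the Proposer's own prompts, which need not overlap with the support of $Q$.

Taking $\delta=1$ removes the condition on the shift. This covers the case where the Generator sees just one assisted response: replace $p_t$ by the point mass at that response, which preserves the edge. It also covers any data filter, provided that the retained response is scored against a fresh unassisted one.

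### 3.2 Generator Training

Let $\mathcal F$ be a countable class of models with a positive prior $\mu$. HintBoost keeps a weight for each *voter* $e=(f,i,j,k)$, where $f\in\mathcal F$, $i,k\ge1$ and $j\ge0$. The voter has a learning rate and a *gate*,

$$
\lambda_e=2^{-i},
\qquad
g_e(\pi)=\min\big\{1,\ \max\{0,\ 2^k\Delta_f(\pi)-j\}\big\}.
$$

The gate opens when $f$ considers $\pi$ more than $j2^{-k}$ from optimal. The initial weights are

$$
w_1(e)=\mu(f)\,\nu(i,j,k),
\qquad
\nu(i,j,k)=\frac{2^{-i-k}}{(j+1)(j+2)},
$$

and they sum to one.

**Choosing the policy.** The Generator publishes a policy that no response beats in the vote of those who are dissatisfied with that same policy:

$$
\sum_ew_t(e)\,\lambda_e\,g_e(\pi_t)\,S_f(q,a,\pi_t)\le0
\qquad\text{for all }q,a. \tag{1}
$$

Lemma 6 shows that such a policy exists.

**Updating the weights.** Dissatisfied voters gain weight if they like the hint:

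$$
w_{t+1}(e)=w_t(e)\big(1+\lambda_e\,g_e(\pi_t)\,S_f(q_t,p_t,\pi_t)\big). \tag{2}
$$

**The role of the gates.** Consider two responses and two models that rank them oppositely. An ungated vote plays the favorite of the heavier model. The Proposer can always suggest the other response, so the weights and the policy oscillate forever, although every hint given to a bad policy is correct. With gates, a voter holding the true model and the correct ceiling ignores every round in which the Proposer may lie.

### 3.3 Theoretical Analysis

**Theorem 1 (Weak hints suffice).** *Fix $f\in\mathcal F$, any Proposer and $\zeta\in(0,1)$. With probability at least $1-\zeta$, HintBoost satisfies the following for all $\gamma,\delta,\alpha\in(0,1]$, $\varepsilon\ge0$ and $T\ge1$. If rounds $1,\dots,T$ are $(\gamma,\varepsilon,\delta)$-weak for $f$, then*

$$
\#\{t\le T:\Delta_f(\pi_t)\ge\varepsilon+\alpha\}
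\le
\frac{32\max\{\delta,\gamma\}}{\gamma^2}
\left(\log\frac1{\mu(f)\zeta}+6\log\frac{11(1+\varepsilon)}{\gamma\alpha}\right).
$$

The bound does not depend on $T$, and the algorithm uses none of $\gamma,\delta,\alpha,\varepsilon,\zeta$. The condition is needed only at the policies actually played.

**Corollary 2 (Linear rewards).** *For the linear model there are a class $\mathcal F$ and a prior $\mu$ with the following property. Fix $\theta^\star$, a Proposer and $\gamma,\delta,\alpha,\varepsilon,\zeta$ as above. There is a number*

$$
M=O\!\left(\frac{\max\{\delta,\gamma\}}{\gamma^2}\Big(d\log\frac{2+B}{\gamma\alpha}+\log\frac1\zeta\Big)\right)
$$

*such that, with probability at least $1-\zeta$, whenever rounds $1,\dots,T$ are $(\gamma,\varepsilon,\delta)$-weak for $\theta^\star$:*

1. *at most $M$ of $\pi_1,\dots,\pi_T$ have $\Delta^\star(\pi_t)\ge\varepsilon+\alpha$;*
2. *their average $\bar\pi_T$ has $\Delta^\star(\bar\pi_T)\le\varepsilon+\alpha+BM/T$.*

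*If every round is $(\gamma,\varepsilon,\delta)$-weak, then $\limsup_t\Delta^\star(\pi_t)\le\varepsilon$ almost surely.*

No checkpoint has to be selected, and further training does not cause collapse. For comparison with [1], suppose that the edge is always at least $c\,\Delta^\star(\pi_t)$. Then only $\widetilde O(d/(c\varepsilon)^2)$ iterates are ever $2\varepsilon$-suboptimal, and $\Delta^\star(\pi_t)\to0$. The bound in [1] is quadratic in $d$, exponential in $B$, and concerns one unidentified iterate. The two sets of assumptions are not nested, and [1] uses a KL-regularized objective. Appendix B contains the proofs.

## 4 Analysis

**The Ceiling and the Rate Are Optimal.** The level $\varepsilon$ cannot be lowered in general. Give reward $\varepsilon$ to one of $n$ responses, chosen at random, and zero to the others. Every policy meets the ceiling, so the Proposer may return $p_t=\pi_t$ forever. The expected suboptimality is then $\varepsilon(1-1/n)$. The number of bad rounds cannot be lowered either.

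**Theorem 3 (Lower bound).** *There are constants $c,C>0$ with the following property. Let $0<70\gamma\le\delta\le1$ and $d\ge C\gamma^{-2}\log(1/\gamma)$. There is a linear instance with $B=\sqrt d$ such that, for every Generator algorithm, some $\theta^\star\in\{\pm1\}^d$ and some Proposer satisfy:*

- *every round is $(\gamma,\frac18,\delta)$-weak;*
- *with probability at least $3/4$, $\Delta^\star(\pi_t)\ge\frac14$ for all $t\le c\,d\delta/\gamma^2$.*

At constant confidence, this matches Theorem 1 up to a constant for the class $\{\pm1\}^d$, and Corollary 2 up to a logarithm. The worst-case value of a hint is therefore governed by $\gamma^2/\delta$. Raising Hint-$\delta$ improves this ratio only if the squared edge rises faster. Appendix C contains the proof.

**Revisions Cannot Be Boosted.** It is natural to show the Proposer the unassisted draft and let it write a critique. In the *revision protocol*, the Generator publishes $\pi_t$, the Proposer draws $q_t$, and a draft $b_t\sim\pi_t(\cdot\mid q_t)$ is sampled. The Proposer sees $b_t$ and returns a revision $a_t$. The Generator observes $(q_t,b_t,a_t)$. The error rate of the pseudo-label is

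$$
\mathrm{err}_t=\mathbb E_t\,\sigma\big(R^\star(q_t,b_t)-R^\star(q_t,a_t)\big).
$$

**Theorem 4 (Revisions).** *Let $0<\eta\le1/4$.*

*(a) There are a linear instance with one prompt and $B=64(d/\eta)\log(4/\eta)$, and a revision rule, with the following property. For every Generator algorithm there is a $\theta^\star$ such that, with probability at least $3/4$,*

$$
\mathrm{err}_t\le\eta
\quad\text{and}\quad
\Delta^\star(\pi_t)\ge\tfrac14\max_aR^\star(a)\ge\tfrac d4
\qquad\text{for all }t\le\tfrac{\eta}{20}e^{\eta d/128}.
$$

*(b) Let $H=5(1+B/\eta^2)$. For every linear instance there is a Generator algorithm such that, for every $\theta^\star$ and every Proposer, with probability at least $1-\zeta$ some round*

$$
t\le1+16\,\eta^{-2}H^{3\eta d}\big(d\log H+\log(1/\zeta)\big)
$$

*has $\mathrm{err}_t>\eta$. If revisions have error at most $\eta$ whenever $\Delta^\star(\pi_t)>\varepsilon$, this iterate is $\varepsilon$-optimal.*

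Hints that are right 51% of the time thus bring the Generator to their ceiling in $\widetilde O(d)$ rounds. Revisions that are right 99% of the time can be useless for $e^{\Omega(d)}$ rounds. The rule in (a) adds one random feature to a plain draft and deletes every feature from a crowded draft. Both edits almost always help, yet the rule does not depend on $\theta^\star$. An audit of self-generated preference data should therefore score each chosen response against a fresh draft. Appendix D contains the proof.

**DPO Does Not Boost.** The update rule matters even for very accurate hints.

**Proposition 5.** *For every $\eta\in(0,1/10]$ there are a linear instance with $d=1$ and a Proposer with the following properties. Unfiltered population DPO in the Gibbs class of [1] has $\Delta^\star(\pi_t)=B/2$ forever, although its pseudo-labels are correct with probability at least $1-3\eta$ in every round. The same holds for maximum likelihood on the assisted responses. Against this Proposer, HintBoost has $\Delta^\star(\pi_t)\to0$ almost surely.*

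Appendix E contains the proof.

## 5 Related Work

### 5.1 Learning without Verified Rewards

Existing analyses of self-improvement treat sharpening under a self-reward [4], iterated self-rewarding [5], and pairs from two weak teachers in logistic regression [6]. Multiplicative weights over rewards can match a demonstrator [7, 8]. Coactive learning [9] and online inverse optimization, for which $O(d)$ regret is now known [10], learn from responses that raise the reward. Our hints need only win slightly more often than they lose. In Proposition 5, the hints that stall DPO do not raise the expected reward at all. Misra et al. [11] analyze user edits under a balance equation that ties the edit distribution to the optimal policy. Theorem 4 shows that accuracy alone cannot replace such structure.

The closest results are in query learning. Emamjomeh-Zadeh and Kempe [12] allow feedback that is correct with probability above $1/2$. Their correct feedback must follow a shortest path to the target and must confirm the target when it is proposed. Angluin and Dohrn [13] and Braverman et al. [14] show that random or symmetric counterexamples can be exponentially more useful than adversarial ones. The minimax argument in [14] is close to the ungated form of (1). Their counterexamples are always valid, and their environment announces success. Our feedback has neither property.

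### 5.2 Maximal Lotteries and Online Learning

Without gates, (1) defines a maximal lottery [15], known in preference learning as a von Neumann winner or Nash policy [16, 17]. Update (2) combines sleeping experts [18], the Prod rule [19] and a prior over learning rates [20]. Using a fixed point to defeat tests that depend continuously on one's own decision comes from deterministic calibration [21] and defensive forecasting [22]. Our step is to gate each model by its own assessment of the policy, which replaces the missing verifier. The cycle in Theorem 4(a) is in the spirit of McKelvey's agenda cycles [23], and Lemma 9 was suggested by the sunflower lemma [24].

## 6 Conclusion

A small edge over a fresh unassisted response is enough for stable self-play with a realizable reward class. HintBoost reaches the level at which hints stop helping and stays there, without being told where that level is. Its cost of $\widetilde O(d\delta/\gamma^2)$ bad rounds is optimal up to a logarithm. Labels of the same accuracy can be exponentially less useful when the Proposer sees the draft.

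## Appendix A: Pseudo-Code

**Algorithm 1 (HintBoost).** Given $\mathcal F$ and $\mu$, set $w_1(f,i,j,k)=\mu(f)\nu(i,j,k)$. For $t=1,2,\dots$:

1. Publish the lexicographically smallest policy $\pi_t$ satisfying (1).
2. Receive $(q_t,p_t)$ from the Proposer.
3. Update every weight by (2).

## Appendix B: Proofs of Theorem 1 and Corollary 2

We first show that (1) has a solution. We then show that the total weight never grows. Finally, we show that a voter whose gate opens too often on helpful hints would exceed this total.

We use two standard facts. Ville's inequality says that a nonnegative supermartingale starting at $1$ ever reaches $1/\zeta$ with probability at most $\zeta$. Also,

$$
\frac1{1+y}=1-y+\frac{y^2}{1+y}\le1-y+2y^2\qquad\text{for }|y|\le\tfrac12. \tag{3}
$$

**Lemma 6 (Existence of the policy).** *For any nonnegative summable weights $w$, the policies satisfying (1) form a nonempty compact set.*

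*Proof.* For each prompt, define the matrix

$$
A_q(\pi)=\sum_ew(e)\lambda_eg_e(\pi)S_f(q,\cdot,\cdot).
$$

It is skew-symmetric. It is continuous in $\pi$ because the series converges uniformly. Write $\pi_q=\pi(\cdot\mid q)$, and let $c_q(\pi)$ be the coordinatewise positive part of $A_q(\pi)\pi_q$. Condition (1) says that $c_q(\pi)=0$ for every $q$, which is a closed condition.

Following Nash [25], consider the continuous map

$$
\pi_q\longmapsto\frac{\pi_q+c_q(\pi)}{1+\|c_q(\pi)\|_1}\qquad(q\in\mathcal Q)
$$

from the compact convex set of policies to itself. Brouwer's theorem gives a fixed point. At that point $c_q=\|c_q\|_1\pi_q$, so skew-symmetry gives

$$
\|c_q\|_2^2=c_q^\top A_q\pi_q=\|c_q\|_1\,\pi_q^\top A_q\pi_q=0.\qquad\square
$$

**Lemma 7 (Total weight).** *In every round, all weights are positive and $\sum_ew_t(e)\le1$.*

*Proof.* Each factor in (2) lies in $[1/2,3/2]$. The change in total weight is the average of the left side of (1), at $q=q_t$, over $a\sim p_t$. It is therefore at most zero. $\square$

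**Lemma 8 (Gated edges).** *Fix $f$. With probability at least $1-\zeta$, for all $T$ and all voters $e=(f,i,j,k)$,*

$$
\sum_{t\le T}\Big(\lambda_eg_e(\pi_t)\gamma_t(f)-4\lambda_e^2g_e(\pi_t)^2\delta_t\Big)
\le\log\frac1{\mu(f)\,\zeta\,\nu(i,j,k)^2}.
$$

*Proof.* Let $X_t=S_f(q_t,p_t,\pi_t)$. Since $S_f(q_t,\pi_t,\pi_t)=0$, we have

$$
|X_t|\le\min\{1,\ \|p_t-\pi_t(\cdot\mid q_t)\|_1\}.
$$

Pinsker's inequality then gives $\mathbb E_tX_t^2\le2\delta_t$.

Let $D_t(e)$ be the $t$-th summand in the statement. Both $D_t(e)$ and $g_e(\pi_t)$ are determined before the draw in round $t$. By (3),

$$
\mathbb E_t\big[(1+\lambda_eg_e(\pi_t)X_t)^{-1}\big]\le1-D_t(e)\le\exp(-D_t(e)).
$$

Hence

$$
Z_T(e)=\frac{w_1(e)}{w_{T+1}(e)}\exp\Big(\sum_{t\le T}D_t(e)\Big)
$$

is a nonnegative supermartingale starting at $1$. So is the mixture $\sum_{i,j,k}\nu(i,j,k)Z_T(f,i,j,k)$.

By Ville's inequality, with probability at least $1-\zeta$ we have $Z_T(e)\le1/(\zeta\nu(i,j,k))$ for all $T,i,j,k$. Now use $w_1(e)=\mu(f)\nu(i,j,k)$ and, from Lemma 7, $w_{T+1}(e)\le1$. $\square$

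**Proof of Theorem 1.** Work on the event of Lemma 8. Given the parameters, choose a voter $e=(f,i,j,k)$ as follows:

- $k$ is the smallest integer with $2^k\ge2/\alpha$;
- $j=\lceil2^k\varepsilon\rceil$;
- $\lambda=2^{-i}$ is the largest power of two that is at most $\min\{1/2,\gamma/(8\delta)\}$.

Write $g_t=g_e(\pi_t)$. If $\Delta_f(\pi_t)\ge\varepsilon+\alpha$, then $2^k\Delta_f(\pi_t)-j\ge2^k\alpha-1\ge1$, so $g_t=1$. It therefore suffices to bound $\sum_{t\le T}g_t$.

If $g_t>0$, then $\Delta_f(\pi_t)>\varepsilon$, so $\gamma_t(f)\ge\gamma$ and $\delta_t\le\delta$. In that case

$$
D_t(e)\ge\lambda g_t(\gamma-4\lambda\delta)\ge\lambda g_t\gamma/2.
$$

If $g_t=0$, then $D_t(e)=0$. Lemma 8 gives

$$
\sum_{t\le T}g_t\le\frac2{\lambda\gamma}\log\frac1{\mu(f)\zeta\nu(i,j,k)^2}.
$$

Finally, $1/\lambda\le16\max\{\delta,\gamma\}/\gamma\le16/\gamma$, $2^k\le4/\alpha$ and $j+2\le4(1+\varepsilon)/\alpha$. Hence

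$$
\frac1{\nu(i,j,k)}\le\frac{1024(1+\varepsilon)^2}{\gamma\alpha^3}\le\Big(\frac{11(1+\varepsilon)}{\gamma\alpha}\Big)^3.
$$

Substituting these bounds proves the theorem. $\square$

**Proof of Corollary 2.** For $n\ge1$, let $\mathcal N_n$ be a $2^{-n}$-net of the ball of radius $B$, with $|\mathcal N_n|\le(1+2^{n+1}B)^d$. Let $\mathcal F$ be the disjoint union of these nets, with $\mu=2^{-n}/|\mathcal N_n|$ on $\mathcal N_n$. The feature bound gives

$$
|S_\theta-S_{\theta'}|\le\tfrac12\|\theta-\theta'\|_2,
\qquad
|\Delta_\theta-\Delta_{\theta'}|\le\|\theta-\theta'\|_2.
$$

We may assume $\varepsilon\le B$. Take the smallest $n$ with $2^{-n}\le\min\{\gamma,\alpha\}/4$, and let $\theta\in\mathcal N_n$ be nearest to $\theta^\star$.

A round that is $(\gamma,\varepsilon,\delta)$-weak for $\theta^\star$ is $(\gamma/2,\varepsilon+\alpha/4,\delta)$-weak for $\theta$. Also, $\Delta^\star(\pi)\ge\varepsilon+\alpha$ implies $\Delta_\theta(\pi)\ge(\varepsilon+\alpha/4)+\alpha/2$. Theorem 1 applied to $\theta$ proves the first claim. The second follows because $\Delta^\star$ is affine and at most $B$.

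If every round is weak, then with probability at least $1-\zeta$ only finitely many iterates have $\Delta^\star\ge\varepsilon+\alpha$. The algorithm depends on neither $\zeta$ nor $\alpha$. Letting $\zeta\to0$, and then $\alpha\to0$ along a sequence, proves the last claim. $\square$

## Appendix C: Proof of Theorem 3

The Proposer will ask only about pairs of coordinates that the past data cannot tell apart. On these prompts the Generator has almost no advantage, so very noisy hints keep their edge.

**The instance.** Let $\mathcal A=\{\pm1\}$, and let $e_1,\dots,e_d$ be the standard basis. There are two kinds of prompts:

- a *single* $i\in[d]$, with $\phi(i,a)=ae_i/2$;
- a *pair* $q=(i,j)$ with $i<j$, with $\phi(q,+1)=e_i/2$ and $\phi(q,-1)=e_j/2$.

Let $Q$ be uniform on singles. For $\theta\in\{\pm1\}^d$, put $y_i=\theta_i$ and $y_{(i,j)}=(\theta_i-\theta_j)/2$. Let $u_q$ be the mean of $\pi(\cdot\mid q)$, and let $\tau=\tanh(1/2)>16/35$. Since $y_q\in\{0,\pm1\}$,

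$$
S_\theta(q,a,b)=\tau y_q\,\frac{a-b}2,
\qquad
\Delta_\theta(\pi)=\frac1{2d}\sum_i(1-u_i\theta_i).
$$

Set $\beta=35\gamma/\delta\le1/2$ and $T=\lfloor d/(1024\beta^2\delta)\rfloor$. Thus $T=\lfloor c\,d\delta/\gamma^2\rfloor$ with $c=1/(1024\cdot35^2)$.

**A basic Proposer.** The Proposer keeps integer counters $n_1,\dots,n_d$, initially zero. In round $t$ it uses a fixed rule to form a maximal collection $\mathcal P_t$ of disjoint pairs $(i,j)$ with $n_i=n_j$. It draws $q_t=(i,j)$ uniformly from $\mathcal P_t$.

With probability $1-\delta$, it returns $p_t=\pi_t(\cdot\mid q_t)$. Otherwise it draws independent signs $z_i,z_j$ with means $\beta\theta_i,\beta\theta_j$ and adds them to $n_i,n_j$. It then returns $p_t=\frac12\pi_t(\cdot\mid q_t)+\frac12r$, where $r$ is the law on $\{\pm1\}$ with mean $(z_i-z_j)/2$.

In the second case the KL divergence is at most $\log2$, so $\delta_t\le\delta$. The edge is

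$$
\gamma_t(\theta)=\frac{\delta\tau}4\cdot\frac1{|\mathcal P_t|}\sum_{q\in\mathcal P_t}\big(\beta y_q^2-u_qy_q\big). \tag{4}
$$

For $t\le T$ we have $\sum_i|n_i|\le2T$. If the counters take $D$ distinct values, then $\sum_i|n_i|\ge(D^2-1)/4$. Hence $D\le\sqrt{8T+1}\le d/2$ for large $C$. At most one coordinate of each value is unpaired, so $|\mathcal P_t|\ge d/4$.

**The posterior.** Draw $\theta$ uniformly. Let $\mathcal G_t$ be generated by the Generator's random seed and all prompts, coins and signs drawn before round $t$. It determines $\pi_t$ and $\mathcal P_t$.

The likelihood depends on $\theta$ only through the factors $1+\beta z_i\theta_i$. Given $\mathcal G_t$, the coordinates of $\theta$ are therefore independent, with means $m_{t,i}=\tanh(n_i\operatorname{artanh}\beta)$.

Each $m_{t,i}$ is a martingale. Observing a sign $z$ changes a mean $m$ by $\beta z(1-m^2)/(1+\beta mz)$, which is at most $2\beta$ in absolute value. Hence

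$$
\mathbb E\sum_im_{T,i}^2\le8\beta^2\delta T\le d/128.
$$

By Doob's maximal inequality, with probability at least $7/8$ every $t\le T$ satisfies

$$
\sum_im_{t,i}^2\le d/16. \tag{5}
$$

**The edge stays large.** Condition on $\mathcal G_t$ and suppose that (5) holds at $t$. The two coordinates of a pair $q\in\mathcal P_t$ have a common mean $m$. Thus $\mathbb Ey_q=0$ and $\mathbb Ey_q^2=(1-m^2)/2$. The average of $m^2$ over $\mathcal P_t$ is at most $(d/16)/(2|\mathcal P_t|)\le1/8$.

The average in (4) therefore has mean at least $7\beta/16$. Its terms are independent, and each lies in an interval of length $2$. By Hoeffding's inequality it is at least $\beta/4$, except with probability $e^{-d\beta^2/256}$. When it is, $\gamma_t(\theta)\ge\delta\tau\beta/16\ge\gamma$.

**The Generator stays poor.** Under the same conditioning, Cauchy–Schwarz gives $d^{-1}\sum_iu_im_{t,i}\le1/4$. By Hoeffding's inequality, $d^{-1}\sum_iu_i\theta_i\le1/2$ except with probability $e^{-d/32}$. When this holds, $\Delta_\theta(\pi_t)\ge1/4$.

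Since $\beta\ge35\gamma$ and $T\le d/\gamma^2$, the probability that either conclusion fails for some $t\le T$ is at most

$$
\frac18+\frac{2d}{\gamma^2}e^{-4d\gamma^2}\le\frac14
$$

for large $C$. By averaging, some fixed $\theta^\star$ has failure probability at most $1/4$.

**Making every round weak.** The final Proposer follows the basic rule until $\mathcal P_t$ is empty or (4) would be less than $\gamma$. From then on it draws a uniform single $i$. With probability $\delta$ it returns the equal mixture of $\pi_t(\cdot\mid i)$ and the point mass at $\theta_i^\star$. Otherwise it returns $\pi_t(\cdot\mid i)$.

This rule has shift at most $\delta$ and edge $\delta\tau\Delta^\star(\pi_t)/2$. The edge exceeds $\gamma$ when $\Delta^\star(\pi_t)>1/8$. So every round is $(\gamma,1/8,\delta)$-weak. Outside the failure event, the two Proposers agree through round $T$. $\square$

## Appendix D: Proof of Theorem 4

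### D.1 The Lower Bound

**The instance.** Let $\mathcal A=\{0,1\}^d$ and $\phi(a)=a/(2\sqrt d)$. Set $\rho=\eta/8$ and $L=\log(4/\eta)$. Independently for each $i$, let $c_i=-4/\rho$ with probability $\rho$, and $c_i=1$ otherwise. Call $i$ *harmful* in the first case. Put $\theta^\star=2\sqrt d\,Lc$. Then $R^\star(a)=L\sum_ic_ia_i$ and $\|\theta^\star\|_2\le64dL/\eta=B$.

**The revision rule.** Write $|b|$ for the number of ones in $b$.

- If $|b|\le d/2$, let $I(b)$ be the set of zeros of $b$. Change a uniformly random one of them to $1$.
- If $|b|>d/2$, let $I(b)$ be the set of ones of $b$. Return the zero vector.

The rule does not use $\theta^\star$, so the whole sequence $(\pi_t)$ is independent of $\theta^\star$.

**Typical drafts.** Call $b$ *typical* if the fraction of harmful coordinates in $I(b)$ lies in $[\rho/2,2\rho]$. Since $|I(b)|\ge d/2$, Chernoff's bounds show that a fixed $b$ is atypical with probability at most $2e^{-\rho d/16}=2e^{-\eta d/128}$.

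Let $b$ be typical. If $|b|\le d/2$, its revision has error at most $2\rho+\sigma(-L)\le\eta/2$. If $|b|>d/2$, then

$$
R^\star(b)\le L\Big(|b|-\frac4\rho\cdot\frac{\rho|b|}2\Big)\le-L,
$$

so its revision has error at most $\sigma(-L)\le\eta/4$. In both cases $R^\star(b)\le Ld/2$.

**Conclusion.** Let $T=\lfloor(\eta/20)e^{\eta d/128}\rfloor$, and assume $T\ge1$. Consider the event that the zero vector is typical and that each of $\pi_1,\dots,\pi_T$ puts mass at most $\eta/2$ on atypical drafts. By independence and Markov's inequality, it fails with probability at most

$$
(2+4T/\eta)\,e^{-\eta d/128}\le1/4.
$$

On this event $\mathrm{err}_t\le\eta$ for every $t\le T$. Selecting all coordinates that are not harmful shows that

$$
d\le Ld(1-\eta/4)\le\max_aR^\star(a)\le Ld.
$$

Each $\pi_t$ has expected reward at most $Ld(1/2+\eta/4)$. Hence $\Delta^\star(\pi_t)\ge Ld/4$. Averaging over $\theta^\star$ proves (a). $\square$

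### D.2 The Upper Bound

Let $m=\lfloor1/(2\eta)\rfloor$, so that $m\ge2$ and $2\eta\le1/m\le3\eta$. Let $\mathcal N$ be the set of points of the lattice $(\eta/\sqrt d)\mathbb Z^d$ with norm at most $B$. Rounding $\theta^\star$ toward zero gives $\theta^\circ\in\mathcal N$ with $\|\theta^\circ-\theta^\star\|_2\le\eta$.

The unit ball has volume at most $(2\pi e/d)^{d/2}$. Comparing volumes, the number of lattice points of norm at most $mB$ is at most

$$
\big(\sqrt{2\pi e}\,(mB/\eta+1/2)\big)^d\le H^d.
$$

This bounds both $|\mathcal N|$ and the number of possible sums of $m$ elements of $\mathcal N$.

**Lemma 9 (A contested direction).** *For every distribution $w$ on $\mathcal N$, there are $x\in\mathbb R^d$ and a distribution $\xi$ on $\mathcal N$ such that $\xi\le H^{d/m}w$ pointwise and*

$$
\mathbb E_{\theta\sim\xi}\,\sigma(\theta^\top v)\ge1/m\qquad\text{whenever }x^\top v\ge0.
$$

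*Proof.* Draw $\theta_1,\dots,\theta_m$ independently from $w$, and let

$$
P_k=\max_x\Pr(\theta_1+\dots+\theta_k=x).
$$

We have $P_0=1$ and $P_m\ge H^{-d}$. So some $k\in[m]$ has $P_k\ge H^{-d/m}P_{k-1}$. Let $x$ attain $P_k$, and let $\xi$ be the law of $\theta_1$ given $\theta_1+\dots+\theta_k=x$. Then

$$
\xi(\theta)\le w(\theta)P_{k-1}/P_k\le H^{d/m}w(\theta).
$$

Suppose that $x^\top v\ge0$. If $k=1$, then $\xi$ is the point mass at $x$, and $\sigma(x^\top v)\ge1/2\ge1/m$.

If $k\ge2$, then under the conditioning the numbers $\theta_1^\top v,\dots,\theta_k^\top v$ have a nonnegative sum. So do the two largest, $s$ and $s'$, which gives $\sigma(s)+\sigma(s')\ge1$. Thus $\sum_{i\le k}\sigma(\theta_i^\top v)\ge1$. The conditional law is exchangeable, so each term has mean at least $1/k\ge1/m$. $\square$

**Proof of Theorem 4(b).** Put $\kappa=H^{-d/m}\ge H^{-3\eta d}$ and $\lambda=\eta/8$. Start with the uniform distribution $w_1$ on $\mathcal N$, and write $W_t=\sum_\theta w_t(\theta)$.

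In round $t$, apply Lemma 9 to $w_t/W_t$ to obtain $x_t$ and $\xi_t$. Publish a policy that maximizes $x_t^\top\phi(q,\cdot)$ at every prompt. Then $v_t=\phi(q_t,b_t)-\phi(q_t,a_t)$ satisfies $x_t^\top v_t\ge0$. Define

$$
g_t(\theta)=\frac{\kappa W_t\,\xi_t(\theta)}{w_t(\theta)}\in[0,1],
\qquad
Y_t(\theta)=\frac{3\eta}2-\sigma(\theta^\top v_t)\in[-1,1],
$$

and update $w_{t+1}(\theta)=w_t(\theta)\big(1+\lambda g_t(\theta)Y_t(\theta)\big)$.

By Lemma 9, $\mathbb E_{\theta\sim\xi_t}Y_t(\theta)\le-\eta/2$. Hence, in every round,

$$
W_{t+1}\le W_t\,(1-\kappa\eta^2/16).
$$

Suppose that $\mathrm{err}_t\le\eta$. Since $\sigma$ is $1/4$-Lipschitz and $\|v_t\|_2\le1$, we have $\mathbb E_tY_t(\theta^\circ)\ge\eta/4$. With $g=g_t(\theta^\circ)$, inequality (3) gives

$$
\mathbb E_t\,\frac{w_t(\theta^\circ)}{w_{t+1}(\theta^\circ)}\le1-\frac{\lambda g\eta}4+2\lambda^2g^2\le1.
$$

The value $\mathrm{err}_t$ is determined before the draws of round $t$. So $w_1(\theta^\circ)/w_t(\theta^\circ)$, stopped just before the first round with $\mathrm{err}_t>\eta$, is a nonnegative supermartingale.

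By Ville's inequality, the following holds with probability at least $1-\zeta$. Whenever the first $T$ rounds all have error at most $\eta$,

$$
\zeta H^{-d}\le w_{T+1}(\theta^\circ)\le W_{T+1}\le e^{-T\kappa\eta^2/16}.
$$

Solving for $T$ proves (b). $\square$

## Appendix E: Proof of Proposition 5

There is one prompt. Let $s=\eta/(2(1-\eta))$, $\mathcal A=\{0,\pm s,\pm1/2\}$, $\phi(a)=a$ and $\theta^\star=B=(2/\eta)\log(1/\eta)$.

The reference policy $\pi_{\rm ref}$ puts mass $1-\eta$ on $0$ and mass $\eta/4$ on each other response. Let $p$ put mass $1-\eta$ on $s$ and mass $\eta$ on $-1/2$. Both distributions have mean zero. Since $Bs\ge\log(1/\eta)$, a draw from $p$ beats a draw from $\pi_{\rm ref}$ with probability at least

$$
(1-\eta)^2\sigma(Bs)\ge(1-\eta)^3\ge1-3\eta.
$$

The Proposer returns $p$ whenever $p$ beats $\pi_t$ with probability at least $1-4\eta$. Otherwise it returns the point mass at $1/2$.

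The Gibbs class is $\pi_\theta(a)\propto\pi_{\rm ref}(a)e^{\theta a}$, and training starts at $\theta=0$. For $a^+\sim p$, $a^-\sim\pi_{\rm ref}$ and any temperature $\beta>0$, the two population losses are

$$
\mathbb E\log\big(1+e^{-\beta\theta(a^+-a^-)}\big)
\qquad\text{and}\qquad
-\mathbb E\log\pi_\theta(a^+).
$$

Both are strictly convex. Their derivatives at zero are multiples of $\mathbb E[a^+-a^-]=0$. So both return $\theta=0$ in every round, with or without a ridge penalty, accumulated data or a refreshed reference. The suboptimality remains $B/2$.

For an arbitrary policy $\pi$, the Proposer has edge at least $1-8\eta\ge1/5$ when it returns $p$. Otherwise, by concavity of $\tanh$ on $[0,\infty)$, its edge is

$$
\mathbb E_{a\sim\pi}\tanh\big(B(1/2-a)/2\big)\ge\tanh(B/2)\,\Delta^\star(\pi)/B.
$$

For every $\varepsilon>0$ there is therefore a $\gamma>0$ such that all rounds are $(\gamma,\varepsilon,1)$-weak. Corollary 2 gives $\Delta^\star(\pi_t)\to0$ almost surely. $\square$

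## Appendix F: Limitation

HintBoost is an information-theoretic algorithm. It weights a countable family of voters and solves a fixed-point problem over all policies in each round. We give no efficient implementation and report no experiments.

The algorithm needs a model class that contains or closely approximates the truth. In the linear case it also needs the target prompt distribution to evaluate its gates. The weak-hint condition must hold at the policies that HintBoost plays, and whether a language model's own hints satisfy it is an empirical question. The improvement for $\delta<1$ uses the full hint-conditioned distribution and the sequence-level shift.

Theorem 3 requires $d\gtrsim\gamma^{-2}\log(1/\gamma)$. Theorem 4(b) is a best-iterate statement, and its exponent exceeds that of Theorem 4(a) by a factor of order $\log H$.
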